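# Entropy Traps in Maximum Entropy Heterogeneous-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum entropy* (MaxEnt) methods for cooperative multi-agent reinforcement learning use the temperature to free a team from poor equilibria. In a matrix game, a high enough temperature always leaves a single *quantal response equilibrium* (QRE). We show that this fails in Markov games whose critic carries the entropy of all $n$ agents, even when every agent has the same $m$ actions in every state. The entropy bonus then creates suboptimal equilibria of its own. High temperature guarantees a unique QRE in all $n$-agent games **if and only if the discount factor is at most $1/n$**. For given $m$, the critical discount factor is asymptotic to $\log(nm)/(n\log m)$, and we determine it exactly for all but finitely many pairs $(n,m)$. Exactly fourteen pairs are safe at every discount factor. We also find the largest entropy loss of a QRE, and construct *entropy traps* that heterogeneous-agent soft policy iteration cannot leave under any temperature schedule. With high probability, a random game with many agents has exponentially many traps that survive all high temperatures.

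## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents that improve their policies one at a time can stop at an equilibrium far from the team optimum. Liu et al. [1] address this by rewarding the team for the sum of its members' policy entropies, weighted by a temperature $\alpha$. Their *heterogeneous-agent soft policy iteration* (HASPI), which underlies the HASAC algorithm, improves this objective monotonically and has the QREs as its fixed points. In their motivating matrix game, a team that starts near a poor equilibrium stays there when $\alpha$ is small and leaves when $\alpha$ is large.

This example raises a question. *Can a team always be freed by raising the temperature far enough?* One expects so. As $\alpha$ grows the reward becomes negligible, and the uniform policy is the only maximizer of what remains. The answer is yes with one state, and also with one agent.

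With several agents and several states there is a new feedback. A state in which the team acts almost deterministically has low soft value, so the team wants to leave it. If leaving requires coordination, this is a reason to act almost deterministically there. Each agent gives up only its own entropy, while the state is costly because of the entropy that all $n$ agents give up. Both sides of this comparison are proportional to $\alpha$, so raising $\alpha$ does not change it.

In this paper we determine when this feedback sustains itself. We first reduce the question to an extremal problem about one-shot games, which gives the exact worst-case entropy loss of a QRE (Theorem 1). We then show that the resulting equilibria trap HASPI under arbitrary temperature schedules (Theorem 2), and that traps are typical of large teams (Theorem 3). Finally, we identify the critical discount factor (Theorem 4). For ten agents with ten actions each it is about $0.318$, far below the values $0.95$ and $0.99$ used in [1].

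## 2 Related Work

Uniqueness at high temperature is well established in other settings. McKelvey and Palfrey [2] prove it for normal-form games. Sun et al. [3] prove linear convergence of natural policy gradient in that regime, and leave Markov games open. Cui and Koeppl [4] obtain a high-temperature contraction in finite-horizon mean field games. For discounted games, Xie et al. [5] prove uniqueness on the condition that regularization dominates a cross-agent coupling constant. With the shared entropy bonus of [1], the coupling itself grows with the temperature. With one agent, the soft Bellman equation has a unique solution at every temperature [6].

The closest work is by Forkel et al. [7]. In finite-horizon Dec-POMDPs, they prove high-temperature uniqueness for a policy gradient that ignores future entropy. They also observe that this fails for the MaxEnt objective. In their example, coordination unlocks an extra round of dummy actions, which acts as a reward proportional to $\alpha$ and produces two global maxima. In our games every state offers the same entropy, the high-temperature optimum is unique, and the additional equilibria are suboptimal. They arise from the policy alone and disappear under every finite horizon (Section 5.2). We know of no earlier threshold or sharp loss bound for this effect.

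Our proofs borrow several ideas. Using the worst continuation value as a punishment comes from repeated games [8]. The one-shot equilibrium conditions are the naive mean-field equations [9], and our extremal distributions are those of Fano's inequality. Theorem 3 uses the abundance of local maxima in random landscapes [10].

## 3 Preliminaries

### 3.1 Maximum Entropy Cooperative MARL

A game has $n\ge2$ agents, a finite state space, a transition kernel $P$, a common reward $r\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Each agent has the same $m\ge2$ actions in every state. A joint policy $\pi=\prod_i\pi^i$ is stationary, and each $\pi^i(\cdot|s)$ ranges over the whole simplex. Write $u$ for the uniform distribution on $m$ actions and $\pi_u$ for the uniform joint policy. Logarithms are natural.

The *entropy deficit* of a product distribution $\sigma$ is $K(\sigma)=\sum_i\mathrm{KL}(\sigma^i\|u)$. Starting from state $s$, let

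$$v_\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\mathbf a_t),\qquad C_\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tK(\pi(\cdot|s_t)).$$

The soft value functions of [1] are

$$V_\pi=v_\pi+\alpha\Big(\frac{n\log m}{1-\gamma}-C_\pi\Big),\qquad Q_\pi=r+\gamma PV_\pi .$$

Let $V^*(s)=\max_\pi V_\pi(s)$, and let $J(\pi)$ be the mean of $V_\pi$ under an initial distribution of full support.

One iteration of HASPI computes $Q_\pi$ at the current temperature. It then updates the agents in some order by

$$\pi^i_{\rm new}(a|s)\ \propto\ \exp\big(\alpha^{-1}\,\mathbb E_{\mathbf a^{-i}}Q_\pi(s,a,\mathbf a^{-i})\big),\tag{1}$$

where agents earlier in the order already use their new policies. A QRE is a fixed point of (1).

### 3.2 Limitations of Raising the Temperature

Take eight agents with ten actions each, $\gamma=0.99$, and **no reward**. There are two states. The team moves from $s_0$ to the absorbing state $s_1$ if every agent plays action $A$, and otherwise stays. The uniform policy is optimal.

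Suppose instead that the agents play uniformly at $s_1$, and that each plays $A$ with probability at least $0.9$ at $s_0$. Then $C_\pi(s_1)=0$ and $C_\pi(s_0)\ge K(\pi(\cdot|s_0))>14$. In (1), the exponent of $A$ exceeds that of every other action by at least $0.99\cdot14\cdot0.9^7>6.6$, whatever $\alpha$ is. The updated agent therefore plays $A$ with probability above $0.98$. A team whose only objective is entropy remains almost deterministic at $s_0$ through every iteration.

## 4 Method

Section 4.1 computes how much entropy a QRE can lose. Section 4.2 studies the learning dynamics, and Section 4.3 finds the critical discount factor.

### 4.1 The Entropy Loss of a QRE

**Definition 1.** A *logit triple* $(\sigma,g,M)$ consists of a product distribution $\sigma$, a number $M>0$ and a function $g$ from joint actions to $[0,M]$, such that

$$\sigma^i(a)\propto\exp\mathbb E_\sigma[g\mid a^i=a]\quad\text{for every }i.$$

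We write $K=K(\sigma)$ and $\mu=\mathbb E_\sigma g$.

The difference $K-\mu$ is the entropy the team gives up minus the payoff it receives. The next lemma connects this quantity to Markov games in both directions.

**Lemma 1 (Reduction to Logit Triples).**

1. *For a QRE $\pi$, put $D=\alpha^{-1}\max_s\big(\frac{1+\alpha n\log m}{1-\gamma}-V_\pi(s)\big)$ and $M=1/\alpha+\gamma D$. At each state there is a logit triple $(\pi(\cdot|s),g_s,M)$ in which $g_s$ differs from $Q_\pi(s,\cdot)/\alpha$ by a constant. One of these triples satisfies $D=M+K-\mu$.*
2. *Suppose a logit triple satisfies $\gamma(K-\mu)\ge(1-\gamma)M$. Then some reward-free two-state game has a policy $\pi$ that is a QRE at every temperature, with $V^*(s_0)-V_\pi(s_0)=\alpha(K-\mu)/(1-\gamma)$.*

For $p\in[1/m,1)$, let $\varphi_p$ put mass $p$ on $A$ and mass $q=(1-p)/(m-1)$ on each other action. Define

$$\kappa(p)=\mathrm{KL}(\varphi_p\|u),\qquad h(p)=\log\frac pq,\qquad c(p)=n\kappa(p)-p\,h(p),\qquad \ell=\max_p c(p).$$

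Since $c(1/m)=0$, we have $\ell\ge0$.

**Lemma 2 (Entropy Deficit Bound).** *Every logit triple satisfies $K-\mu\le\ell$ and $K\le n\mu$.*

When $\ell>0$, let $p_*$ be the maximizer of $c$, and put

$$h_*=h(p_*),\qquad M_*=\frac{h_*}{p_*^{\,n-1}},\qquad \gamma_*=\frac{M_*}{M_*+\ell}.\tag{2}$$

The *unanimity triple* has $\sigma^i=\varphi_{p_*}$, $g=M_*\mathbf 1\{\text{all play }A\}$ and $M=M_*$. It is a logit triple with $\mu=p_*h_*$, so it attains $K-\mu=\ell$.

**Theorem 1 (Worst-Case Loss of a QRE).** *Every QRE of every game satisfies*

$$V^*(s)-V_\pi(s)\le\frac{1+\alpha\ell}{1-\gamma}\quad\text{for all }s.$$

*If $\ell>0$ and $\gamma\ge\gamma_*$, some reward-free two-state game has, at every temperature, a QRE with loss exactly $\alpha\ell/(1-\gamma)$.*

The proofs are in Appendix A. The constants can be evaluated as follows.

**Proposition 1 (Evaluation of the Constants).**

1. *$\ell=0$ for exactly fourteen pairs $(n,m)$: the pairs $(2,m)$ with $2\le m\le11$, and $(3,2)$, $(3,3)$, $(4,2)$, $(5,2)$.*
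2. *For every other pair, the equation $x=(n-1)\log\big((m-1)(x-1)\big)$ has a unique root $x>n$, and*
$$p_*=1-\frac1x,\qquad h_*=\frac{x}{n-1},\qquad \ell=x-1-n\log\frac{(m-1)x}{m}.$$
3. *As $nm\to\infty$,*
$$h_*\sim\log(nm),\qquad \ell=n\log m-h_*-1-o(1),\qquad\gamma_*\sim\frac{\log(nm)}{n\log m}.$$

The proof is in Appendix B. As $m\to\infty$, a QRE can thus lose a fraction of the available entropy that tends to $1-1/n$. The team keeps only about as much entropy as one agent could supply.

### 4.2 Entropy Traps

A suboptimal equilibrium matters most if learning cannot leave its neighborhood.

**Definition 2.** Let $I$ be a set of temperatures. An *entropy trap for $I$* is a nonempty compact set $\mathcal T$ of joint policies such that, for every $\alpha\in I$:

- one iteration of HASPI, in any order, maps $\mathcal T$ into its interior relative to the policy space;
- $J(\pi)<J(\pi_u)$ for all $\pi\in\mathcal T$.

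A run that enters $\mathcal T$ stays there under every schedule with values in $I$. This includes schedules chosen adaptively by automatic temperature tuning.

**Lemma 3 (Equilibria in a Trap).** *At a fixed temperature, HASPI never decreases $V_\pi$, and all its limit points are QREs. For each $\alpha\in I$, an entropy trap for $I$ contains a QRE that is a local maximizer of $J$.*

The first sentence is due to [1]. We include a direct proof in Appendix A, because the joint soft policy decomposition proposition of [1] asserts that one sweep attains the joint optimum, and a suboptimal QRE shows that it need not.

**Theorem 2 (No Schedule Escapes).** *Let $\ell>0$, $\gamma>\gamma_*$ and $\xi\in(0,1)$. There is a two-state game with an entropy trap for $(0,\infty)$. The best standard return from $s_0$ is $1/(1-\gamma)$, while every $\pi$ in the trap satisfies, at every temperature,*

$$v_\pi(s_0)\le\frac{(x-1)^{1-n}}{1-\gamma},\qquad V_{\pi_u}(s_0)-V_\pi(s_0)\ge(1-\xi)\frac{\alpha\ell}{1-\gamma}.$$

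*For fixed $n$ and $\gamma>1/n$, as $m\to\infty$, the return in the trap tends to zero and the return of the uniform policy tends to the optimum.*

The proof is in Appendix C. In these games random play nearly solves the task, yet no temperature makes the trapped team play randomly. The next theorem shows that traps need no special design.

**Theorem 3 (Traps in Random Games).** *Fix $N\ge2$ states, $m\ge2$ and $\gamma,\xi\in(0,1)$. Draw the vectors $P(\cdot|s,\mathbf a)$ independently and uniformly from the simplex. With probability tending to one as $n\to\infty$, there are at least $m^{(1-\xi)(N-1)n}$ disjoint sets, each of which is an entropy trap for $[1,\infty)$ under every reward $r\in[0,1]$. Every policy in them satisfies $V_{\pi_u}(s)-V_\pi(s)\ge\alpha\gamma n/6$ for all $s$ and all $\alpha\ge1$.*

The proof is in Appendix D. By Lemma 3, such a game has exponentially many locally optimal QREs at every temperature $\alpha\ge1$.

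### 4.3 The Critical Discount Factor

**Definition 3.** Let $\theta$ be the supremum of $(K-\mu)/M$ over all logit triples, and put $\gamma_c(n,m)=1/(1+\theta)$.

The triple with $g=0$ shows that $\theta\ge0$.

**Theorem 4 (The Critical Discount Factor).**

1. *If $\gamma<\gamma_c$ and $\alpha>\dfrac{n-1}{2(1-\gamma/\gamma_c)}$, every game has exactly one QRE. It attains $V^*$, and HASPI converges to it from every initial policy.*
2. *If $\gamma>\gamma_c$, some reward-free two-state game has both an optimal and a suboptimal QRE at every temperature.*
3. *$\gamma_c=1$ for the fourteen pairs of Proposition 1. For all other pairs, $\dfrac{m}{n(m-1)}\le\gamma_c\le\gamma_*<1$.*
4. *$\gamma_c=\gamma_*$ for all but finitely many pairs $(n,m)$. In particular, $\gamma_c\sim\dfrac{\log(nm)}{n\log m}$ as $nm\to\infty$.*

*Proof sketch.* Below $\gamma_c$, Lemma 1 forces the range of $Q_\pi/\alpha$ to be $O(1/\alpha)$ at every QRE, and the logit response becomes a contraction. Above $\gamma_c$, the same lemma turns a triple into a game. Property 4 requires showing that the unanimity triple is extremal among all triples, including asymmetric ones. *Step 1* bounds $K-\mu$ by the expected shortfall of a sum of independent likelihood ratios. *Step 2* bounds that shortfall pointwise by a product, which separates the agents. *Step 3* optimizes the resulting one-parameter family. *Step 4* handles triples whose policies are closer to uniform. The full proof is in Appendix E.

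Since $\gamma_c>1/n$ for every $m$, and $\gamma_c\to1/n$ as $m\to\infty$, we obtain the answer to our question.

**Corollary 1.** *Fix $n$ and $\gamma$. Every $n$-agent game has a unique QRE at all sufficiently high temperatures if and only if $\gamma\le1/n$.*

## 5 Exact Calculations

### 5.1 Values of the Threshold

Table 1 evaluates the formulas above. It involves no simulation. The last four pairs satisfy the explicit condition (12) in Appendix E, so $\gamma_c=\gamma_*$ for them. For the first three we report $\gamma_*$ only as an upper bound.

| $(n,m)$ | $x$ | $\ell$ | Fraction of entropy lost, $\ell/(n\log m)$ | $\gamma_c$ |
|---|---|---|---|---|
| $(2,12)$ | 3.175 | 0.038 | 0.008 | $\le0.992$ |
| $(3,4)$ | 4.939 | 0.011 | 0.003 | $\le0.998$ |
| $(6,2)$ | 11.98 | 0.240 | 0.058 | $\le0.940$ |
| $(2,100)$ | 6.254 | 1.608 | 0.175 | 0.822 |
| $(5,10)$ | 20.71 | 5.087 | 0.442 | 0.554 |
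| $(10,10)$ | 55.81 | 15.64 | 0.679 | 0.318 |
| $(20,20)$ | 151.2 | 50.83 | 0.848 | 0.151 |

*Table 1: Worst-case entropy loss and critical discount factor, rounded.*

### 5.2 Ablation Analysis

Each of the following ingredients is needed for a trap at high temperature.

**Summed entropy in the critic.** Suppose policy evaluation uses the average of the agents' entropies, with (1) unchanged. The calculation in Lemma 1 then gives $D=M+K/n-\mu$, which is at most $M$ by Lemma 2. Hence $M\le1/(\alpha(1-\gamma))$, and all fixed points tend to $\pi_u$ as $\alpha\to\infty$, for every $\gamma$. The proof of monotonic improvement does not cover this variant.

**An inherited policy.** A QRE with $V_\pi\ge V_{\pi_u}$ also has $M\le1/(\alpha(1-\gamma))$. If $\alpha>(n-1)/(2(1-\gamma))$, the proof of Theorem 4(1) shows that it attains $V^*$. At such a temperature, resetting the policy to uniform therefore leads to the MaxEnt optimum.

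**The infinite horizon.** Truncate the game and allow time-dependent policies. An optimal continuation value gives the same bound on $M$. By backward induction, the QRE is unique for $\alpha>(n-1)/(2(1-\gamma))$, whatever the horizon.

## 6 Conclusion

A shared entropy bonus can sustain low-entropy conventions that no temperature removes. This is possible exactly when $\gamma>1/n$, its worst-case cost is $\ell$ nats per step, and it is typical of random games with many agents. Our results concern exact tabular updates, and we have not measured how often HASAC meets a trap in practice. The equality $\gamma_c=\gamma_*$ remains unproved for finitely many pairs with $\ell>0$, and we conjecture that it holds for them too.

# Appendix

## A Proofs of the Lemmas and of Worst-Case Loss of a QRE

### A.1 Proof of Lemma 1

For the first part, let $W=\alpha^{-1}\big(\frac{1+\alpha n\log m}{1-\gamma}-V_\pi\big)$, so that $0\le W\le D$. Put

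$$g_s(\mathbf a)=r(s,\mathbf a)/\alpha+\gamma\big(D-(PW)(s,\mathbf a)\big)\in[0,M].$$

This differs from $Q_\pi(s,\cdot)/\alpha$ by a constant, so (1) makes $(\pi(\cdot|s),g_s,M)$ a logit triple. The Bellman equation reads

$$W(s)=K+\mathbb E_\pi\big[(1-r)/\alpha+\gamma PW\big]=K+M-\mu .$$

Choose a state with $W(s)=D$.

For the second part, let $\Delta=(K-\mu)/(1-\gamma)$, so that $\gamma\Delta\ge M$. Let $s_1$ be absorbing. From $s_0$, move to $s_1$ with probability $g(\mathbf a)/(\gamma\Delta)$ and otherwise stay. Let $\pi$ be uniform at $s_1$ and equal to $\sigma$ at $s_0$. Then $C_\pi(s_1)=0$ and

$$C_\pi(s_0)=K+\gamma\Big(1-\frac{\mu}{\gamma\Delta}\Big)C_\pi(s_0),$$

whose solution is $C_\pi(s_0)=\Delta$. Thus $Q_\pi(s_0,\cdot)/\alpha$ equals $g$ up to a constant, and $Q_\pi(s_1,\cdot)$ is constant. So $\pi$ is a QRE. The uniform policy is optimal, and the loss is $\alpha\Delta$. ∎

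### A.2 Proof of Lemma 2

Since $\kappa(p)=ph(p)+\log(mq)$, we have

$$c(p)=(n-1)\kappa(p)+\log(mq)=(n-1)p\,h(p)+n\log(mq).\tag{3}$$

Let $K_i=\mathrm{KL}(\sigma^i\|u)$. The function $\mathbb E[g\mid a^i=a]$ equals $\log\sigma^i(a)$ up to a constant, and it has mean $\mu$. Hence

$$\mathbb E[g\mid a^i=a]=\mu+\log(m\sigma^i(a))-K_i.\tag{4}$$

Let $q_i=\min_a\sigma^i(a)\le1/m$. Since $g\ge0$, equation (4) gives $\mu\ge K_i-\log(mq_i)\ge K_i$. Summing over $i$ gives $K\le n\mu$.

Put $p_i=1-(m-1)q_i$. Then $\sigma^i$ is a mixture of permutations of $\varphi_{p_i}$, so $K_i\le\kappa(p_i)$ by convexity. Therefore

$$K-\mu=\frac1n\sum_i(nK_i-\mu)\le\frac1n\sum_i\big[(n-1)K_i+\log(mq_i)\big]\le\frac1n\sum_ic(p_i)\le\ell.\qquad∎$$

### A.3 Proof of Theorem 1

Lemmas 1 and 2 give $D\le1/\alpha+\gamma D+\ell$. Since $V^*-V_\pi\le\alpha D$, the bound follows. For the second claim, apply Lemma 1(2) to the unanimity triple. Its hypothesis is exactly $\gamma\ge\gamma_*$. ∎

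### A.4 Proof of Lemma 3

Let $F_s(\sigma)=\mathbb E_\sigma Q_\pi(s,\cdot)+\alpha(n\log m-K(\sigma))$, so that $F_s(\pi(\cdot|s))=V_\pi(s)$. Agent $i$'s update raises $F_s$ by $\alpha\,\mathrm{KL}(\pi^i(\cdot|s)\|\pi^i_{\rm new}(\cdot|s))$. Let $e(s)\ge0$ be the sum of these gains. Then

$$V_{\pi_{\rm new}}-V_\pi=(\mathrm{Id}-\gamma P_{\pi_{\rm new}})^{-1}e\ge e.$$

Values are bounded, so the gains are summable along a run. By Pinsker's inequality, the distance between consecutive policies tends to zero. Since $Q_\pi$ is continuous in $\pi$, every limit point satisfies (1).

Now let $\pi$ maximize $J$ over a trap $\mathcal T$. Its update lies in $\mathcal T$, so $e=0$ and $\pi_{\rm new}=\pi$. Thus $\pi$ is a QRE in the interior of $\mathcal T$, and hence a local maximizer. ∎

## B Proof of Evaluation of the Constants

**Property 2.** Put $X=1/(1-p)$ and $\psi(X)=X-(n-1)\log((m-1)(X-1))$. Since $\kappa'=h$, equation (3) gives

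$$c'(p)=(n-1)h(p)-\frac1{1-p}=-\psi(X).$$

The function $\psi$ decreases strictly on $(1,n)$ and increases strictly on $(n,\infty)$. Also $c(1/m)=0$, and $c(p)\to-\infty$ as $p\to1$. If $\ell>0$, the maximum is therefore interior, at the unique root $x>n$ of $\psi$. Substituting in (3) gives the formulas.

The derivative of $h(p)/p^{n-1}$ has the sign of $\psi(X)$. We record the consequence

$$h(p)\ge M_*p^{n-1}\quad\text{for }p\ge p_*.\tag{5}$$

**Property 1.** By (3), $\ell$ is nondecreasing in $n$. To compare values of $m$, fix $mq=1-t$ with $t\in[0,1)$, and let $f(z)=z\log z$. Then

$$\kappa=f(1-t)+\frac{f(1-t+mt)-f(1-t)}m,$$

which is nondecreasing in $m$ by convexity. So $\ell$ is nondecreasing in $m$, and seven cases suffice.

Write $c(p)=(n-1)p\log(mp)+(1+(n-1)(1-p))\log(mq)$. Four cases are positive:

| $(n,m)$ | $p$ | $c(p)$ |
|---|---|---|
| $(2,12)$ | 0.7 | $0.7\log8.4+1.3\log(18/55)>0.03$ |
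| $(3,4)$ | 0.8 | $1.6\log3.2-1.4\log3.75>0.01$ |
| $(4,3)$ | 0.9 | $2.7\log2.7+1.3\log0.15>0.2$ |
| $(6,2)$ | 0.9 | $4.5\log1.8+1.5\log0.2>0.2$ |

In the other three cases, suppose $\ell>0$. The expression for $\ell$ in Property 2 is increasing in $x>n$, and each case gives a contradiction.

- For $(2,11)$, $\psi(3)=3-\log20>0$. So $x<3$ and $\ell<2-2\log(30/11)<0$.
- For $(3,3)$, $\psi(3)=3-2\log4>0$. So there is no root $x>3$.
- For $(5,2)$, $\psi(7.5)=7.5-4\log6.5>0$. So $\ell<6.5-5\log3.75<0$.

**Property 3.** From $e^{h_*}=(m-1)(x-1)$ and $n<x=(n-1)h_*$, we get $nm/4\le e^{h_*}\le nmh_*$. Hence $h_*\sim\log(nm)$. It follows that $n/x\to0$, $p_*^n\to1$ and $M_*\sim h_*$.

The formula for $\ell$ rearranges to $\ell=n\log m-h_*-1+n\log p_*$. Since $\log(nm)\le n\log m$, we obtain $M_*+\ell\sim n\log m$. ∎

## C Proof of No Schedule Escapes

**The game.** Put $\rho_0=(1-\gamma)M_*/(\gamma\ell)<1$, and choose $\rho\in(\rho_0,1]$ with $\rho_0/\rho\ge1-\xi$. Let $\delta=(x-1)^{1-n}<1$.

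State $s_1$ is absorbing and pays $\delta$. At $s_0$, the reward is $\delta$ if all agents play $A$, is $1$ if none does, and is $0$ otherwise. If all play $A$, the team moves to $s_1$ with probability $\rho$. In every other event it stays. Never playing $A$ earns $1/(1-\gamma)$.

Choose $\eta>0$ with $\gamma\rho(\ell-\eta)>(1-\gamma)M_*$, and set

$$\mathcal T=\{\pi:\ \pi^i(A|s_0)\ge p_*\text{ for all }i,\quad K(\pi(\cdot|s_1))\le\eta\}.$$

Fix $\pi\in\mathcal T$. Write $p_i=\pi^i(A|s_0)$, $Z=\prod_ip_i$ and $\bar p=\frac1n\sum_ip_i$.

**Step 1: the entropy incentive.** By (5), the function $n\kappa(p)-M_*p^n$ is nondecreasing on $[p_*,1]$, and it equals $\ell$ at $p_*$. Among distributions with mass $p_i$ on $A$, the distribution $\varphi_{p_i}$ has the least deficit. Convexity of $\kappa$ and the AM–GM inequality now give

$$K(\pi(\cdot|s_0))\ge n\kappa(\bar p)\ge\ell+M_*Z.$$

Let $\Delta=C_\pi(s_0)-C_\pi(s_1)$. The two Bellman equations and the choice of $\eta$ yield

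$$\gamma\rho\Delta=\gamma\rho\,\frac{K(\pi(\cdot|s_0))-K(\pi(\cdot|s_1))}{1-\gamma+\gamma\rho Z}\ge\frac{\gamma\rho(\ell-\eta)+\gamma\rho M_*Z}{1-\gamma+\gamma\rho Z}>M_*.\tag{6}$$

**Step 2: the reward incentive.** Suppose the teammates of agent $i$ play $A$ with probabilities $p'_j\ge p_*$. Then $(1-p'_j)/p'_j\le1/(x-1)$, so

$$\prod_{j\ne i}(1-p'_j)\le\delta\prod_{j\ne i}p'_j\le\delta.$$

The left side is the expected immediate reward of any action other than $A$, and the middle term is that of $A$. In particular $v_\pi(s_0)\le\delta/(1-\gamma)=v_\pi(s_1)$. So both the immediate and the future reward weakly favor $A$.

**Step 3: invariance.** Argue by induction along the update order. By Steps 1 and 2, the exponent of $A$ in (1) exceeds the common exponent of the other actions by at least

$$\gamma\rho\Delta\prod_{j\ne i}p'_j>M_*p_*^{n-1}=h_*,$$

for every $\alpha>0$. So the new probability of $A$ exceeds $p_*$. At $s_1$ the new policy is uniform. The update therefore lies in the interior of $\mathcal T$.

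**Step 4: comparison with uniform play.** We check that $\delta\le(1-1/m)^n$.

- If $n\ge4$, then $\delta<3^{1-n}\le2^{-n}$.
- If $n=3$, then $m\ge4$ and $\delta<1/4<(3/4)^3$.
- If $n=2$, then $m\ge12$ and $\psi(3)<0$. So $x>3$ and $\delta<1/2<(11/12)^2$.

Uniform play thus earns at least $\delta$ per step in both states, so $v_{\pi_u}\ge v_\pi$. Hence $V_{\pi_u}-V_\pi\ge\alpha C_\pi\ge0$. By (6),

$$C_\pi(s_0)\ge\Delta>\frac{M_*}{\gamma\rho}=\frac{\rho_0}{\rho}\cdot\frac{\ell}{1-\gamma}.$$

This proves the loss bound and shows that $\mathcal T$ is a trap.

Finally, fix $n$ and $\gamma>1/n$, and let $m\to\infty$. By Proposition 1, $\gamma>\gamma_*$ eventually, and $\delta\to0$. Meanwhile $v_{\pi_u}(s_0)\ge(1-1/m)^n/(1-\gamma+m^{-n})\to1/(1-\gamma)$. ∎

## D Proof of Traps in Random Games

Label the states $0,\dots,N-1$. Fix $\eta\in(0,1/12]$ so small that $(1-(3\eta)^{N-1})^{m-1}\ge m^{-\xi/2}$. All estimates below hold for large $n$, uniformly in the reward, in $\alpha\ge1$ and in the policies considered.

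**Step 1: there are many gates.** Call $\mathbf a$ a *gate* at $s\ne0$ if $P(0|s,\mathbf a)\ge1-\eta$, while $P(0|s,\mathbf b)\le1-3\eta$ for every $\mathbf b$ at Hamming distance one from $\mathbf a$. A coordinate of a uniform point of the simplex exceeds $1-t$ with probability $t^{N-1}$. So $\mathbf a$ is a gate with probability at least $\eta^{N-1}m^{-\xi n/2}$.

A greedy choice gives at least $m^n/(nm)^2$ joint actions at pairwise distance at least three. Their gate events are independent. By Chebyshev's inequality, with probability tending to one every $s\neq0$ has at least $m^{(1-\xi)n}$ gates.

**Step 2: transitions from state 0 average out.** Let $\mathcal U$ be the set of action distributions whose largest probability is at most $e^2$ times the smallest. With probability tending to one,

$$\big|\mathbb E_{\mathbf a^{-i}\sim\sigma^{-i}}P(s'|0,a,\mathbf a^{-i})-1/N\big|\le n^{-2}\tag{7}$$

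for all $i,a,s'$ and all $\sigma^j\in\mathcal U$.

To see this, fix $\sigma$. The expectation is an average of independent $[0,1]$-valued variables with weights at most $0.9^{n-1}$. By Hoeffding's inequality, it deviates by more than $1/(2n^2)$ with probability at most $2\exp(-0.9^{1-n}/(2n^4))$. Take a net of $\mathcal U$ with total variation mesh $1/(2n^3)$ for each agent. A union bound over the resulting $e^{O(n\log n)}$ products proves (7).

Each $\sigma^j\in\mathcal U$ also has $\mathrm{KL}(\sigma^j\|u)\le1/2$. Indeed, with $f=\log\sigma^j$, this divergence equals $\int_0^1t\operatorname{Var}_t(f)\,dt$, where the variance is under the distribution proportional to $e^{tf}$. That variance is at most $1$.

Now choose a gate $\mathbf a_s$ at each $s\ne0$, and define

$$\mathcal T=\{\pi:\ \pi^i(\cdot|0)\in\mathcal U\ \text{ and }\ \pi^i(a^i_s|s)\ge1-n^{-2}\text{ for all }i\text{ and }s\neq0\}.$$

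Different choices give disjoint sets, and there are at least $m^{(1-\xi)(N-1)n}$ choices.

**Step 3: state 0 has the smallest entropy cost.** Fix $\pi\in\mathcal T$. Put $\Delta_s=C_\pi(s)-C_\pi(0)$ and $\|\Delta\|=\max_s|\Delta_s|$. For $s\ne0$, we have $K(\pi(\cdot|s))=n\log m-o(1)$ and $P_\pi(0|s)\ge1-2\eta$. Also

$$\Gamma:=n\log m-K(\pi(\cdot|0))\ge n(\log2-\tfrac12)\ge n/6.$$

Let $b=\Gamma-\gamma\sum_{s'}P_\pi(s'|0)\Delta_{s'}$. Subtracting the Bellman equation at $0$ from that at $s$ gives

$$|\Delta_s-b|\le2\eta\|\Delta\|+o(1)\quad\text{for }s\ne0.$$

Hence $\Gamma\le|b|+\|\Delta\|\le(2+2\eta)\|\Delta\|+o(1)$, and so $\|\Delta\|\ge n/18$. It follows that $|\Delta_s-b|\le\|\Delta\|/4$. Every $\Delta_s$ with $s\ne0$ therefore has the sign of $b$ and magnitude at least $\|\Delta\|/2$. If that sign were negative, the definition of $b$ would give $b\ge\Gamma>0$. Thus

$$\|\Delta\|/2\le\Delta_s\le\|\Delta\|\quad\text{for }s\ne0.$$

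**Step 4: invariance.** Argue by induction along the update order. Up to a constant, $Q_\pi/\alpha=(r+\gamma Pv_\pi)/\alpha-\gamma P\Delta$.

At $s\ne0$, the teammates of agent $i$ all follow the gate with probability at least $1-1/n$. If agent $i$ follows it, the expected next value of $\Delta$ is at most $(\eta+1/n)\|\Delta\|$. If not, it is at least $(1-1/n)\frac{3\eta}2\|\Delta\|$. The difference is at least $\eta\|\Delta\|/4$. So the exponent of the gate action exceeds every other by at least $\gamma\eta n/72-1/(1-\gamma)$. The new probability of deviating is exponentially small, and in particular below $n^{-2}$.

At state $0$, use (7) together with $v_\pi=O(1)$ and $C_\pi=O(n)$. The exponents in (1) differ by at most $1+O(1/n)<2$. Thus the update lies in the interior of $\mathcal T$.

Finally, $C_\pi(s)\ge n/2$ for $s\ne0$, and (7) then gives $C_\pi(0)\ge\gamma n/5$. Hence $V_{\pi_u}-V_\pi\ge\alpha\gamma n/5-1/(1-\gamma)\ge\alpha\gamma n/6$. ∎

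## E Proof of The Critical Discount Factor

**Proof of Property 1.** Let $\pi$ be a QRE. Lemma 1 gives $D\le(1+\theta)M=M/\gamma_c$. Since $M=1/\alpha+\gamma D$,

$$M\le\frac1{\alpha(1-\gamma/\gamma_c)}<\frac2{n-1}.$$

Write $\operatorname{osc}f=\max f-\min f$. The softmax distributions of $f$ and $f'$ are within $\operatorname{osc}(f-f')/4$ in total variation. This holds because, along the segment between them, the derivative of the probability of an event is the covariance of its indicator with $f-f'$.

If each teammate's policy moves by at most $\epsilon$ in total variation, then $\mathbb E[g_s\mid a^i=a]$ moves by at most $(n-1)M\epsilon$. So the simultaneous logit response to $g_s$ is a contraction with factor $(n-1)M/2<1$. Its only fixed point is $\pi(\cdot|s)$.

Every maximizer of $F_s$ (Appendix A.4) over product distributions is such a fixed point. So $\pi(\cdot|s)$ maximizes $F_s$ at every state. Thus $V_\pi$ is a fixed point of the soft Bellman optimality operator over product distributions. That operator is a monotone $\gamma$-contraction, so $V_\pi=V^*$.

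All QREs therefore have the same $Q$-function, and hence the same policy. Existence and convergence follow from Lemma 3 and compactness.

**Proof of Property 2.** Since $\theta>(1-\gamma)/\gamma$, some triple satisfies the hypothesis of Lemma 1(2). The uniform policy is an optimal QRE of the resulting game.

**Proof of Properties 3 and 4.** If $\ell=0$, then $\theta=0$ by Lemma 2. Assume from now on that $\ell>0$. The unanimity triple gives $\theta\ge\ell/M_*$, that is, $\gamma_c\le\gamma_*$.

**Step 1: likelihood ratios.** Fix a logit triple. Under $\sigma$, the variables $w_i=1/(m\sigma^i(a^i))$ are independent, have mean one, and are at least $1/m$. Put

$$\tau_i=\mathbb E[w_i\log w_i]=\mathrm{KL}(u\|\sigma^i),\qquad\tau=\frac1n\sum_i\tau_i,\qquad U=\mathbb E\Big(n-1-\sum_iw_i\Big)_+.$$

Averaging (4) over uniform $a$ gives $\mathbb E[gw_i]=\mu-K_i-\tau_i$. Therefore

$$K-\mu+n\tau=\mathbb E\Big[g\Big(n-1-\sum_iw_i\Big)\Big]\le MU.\tag{8}$$

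Since $U\le n-1-n/m$, we get $1+\theta\le n(m-1)/m$. This completes Property 3.

For Property 4, it suffices to prove

$$M_*U\le\ell+n\tau.\tag{9}$$

Indeed, if $M\le M_*$, then (8) and (9) give $K-\mu\le\ell M/M_*$. If $M>M_*$, Lemma 2 gives the same bound.

**Step 2: separating the agents.** Define

$$B(z)=1-z+z\log z\quad(z>0),\qquad L(z)=\frac{1-z}{\log(1/z)},\quad k(z)=L(z)-z\quad(0<z<1).$$

Then $B\ge0$, and on $(0,1)$ we have $k>0$ and $-B'/B=1/k$. Since $L(z)=\int_0^1z^s\,ds$, the function $L$ is increasing and concave. Also $L'(e^{-2})=(e^2-3)/4>1$, so $k$ is increasing on $(0,e^{-2}]$. Put $L_0=L(e^{-2})$ and $\Lambda_0=(n-1)(1-1/m)/L_0$.

For a parameter $\beta\ge2$, let

$$y=e^{-\beta},\qquad p=1-\frac1{(n-1)\beta},\qquad\frac1\Lambda=1-p+py=y+\frac{L(y)}{n-1}.$$

The number $\Lambda$ increases continuously to infinity with $\beta$. Let $\beta_1$ be the least $\beta\ge2$ with $\Lambda\ge\Lambda_0$.

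*Claim.* Let $\beta\ge\beta_1$, $t=(n-1)/\Lambda=ny+k(y)$ and $\zeta=\min\{y,1/(m\Lambda)\}$. For all $z_1,\dots,z_n\ge\zeta$,

$$\Big(t-\sum_iz_i\Big)_+\le k(y)\prod_i\frac{B(z_i)}{B(y)}.\tag{10}$$

*Proof of Claim.* First, $t-(n-1)\zeta\le L_0$. If $\zeta=y$, the left side is $L(y)$. Otherwise it is $(n-1)(1-1/m)/\Lambda$.

Maximize $G(z)=(t-\sum_iz_i)/\prod_iB(z_i)$ over the compact set where $z_i\ge\zeta$ and $\sum_iz_i\le t$. On this set $z_i\le L_0<1$, so $G$ is continuous. The set contains $(y,\dots,y)$, where $G>0$. Wherever $G>0$,

$$\partial_i\log G=\frac1{k(z_i)}-\frac1{t-\sum_jz_j}.$$

This has the sign of $t-\sum_{j\ne i}z_j-L(z_i)$, which is at most $L_0-L(z_i)$. So it is negative when $z_i>e^{-2}$, and every maximizer lies in $(0,e^{-2}]^n$. On the part of that cube where $\sum_iz_i<t$, the function $\log G$ is concave because $k$ is increasing. The point $(y,\dots,y)$ is a critical point there, so it is a maximizer. This proves the claim.

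Apply (10) to $z_i=w_i/\Lambda$, and note that $\mathbb EB(w_i/\Lambda)=B(1/\Lambda)+\tau_i/\Lambda$. Independence and the AM–GM inequality give

$$U\le U_\beta(\tau):=\Lambda k(y)\left(\frac{B(1/\Lambda)+\tau/\Lambda}{B(y)}\right)^n\quad\text{for every }\beta\ge\beta_1.\tag{11}$$

**Step 3: the two-point family.** Let $w$ equal $\Lambda y$ with probability $p$ and $\Lambda$ otherwise. It has mean one. Put

$$T(\beta)=\mathbb E[w\log w]=\log\Lambda-\Lambda py\beta.$$

The function $T$ is continuous. It tends to infinity, since $\Lambda\to\infty$ and $\Lambda\le(n-1)\beta$. Because $\mathbb EB(w/\Lambda)=pB(y)$,

$$U_\beta(T(\beta))=\Lambda k(y)p^n=(n-1-n\Lambda y)\,p^n.$$

Apply Gibbs' inequality $\log\mathbb Ee^{-f}\ge-\mathbb E[wf]-\mathbb E[w\log w]$ to $f=M_*p^{n-1}\mathbf 1\{w=\Lambda y\}$. This gives

$$M_*U_\beta(T(\beta))-nT(\beta)\le\Phi(p):=n\log\big(1-p+pe^{-M_*p^{n-1}}\big)+(n-1)M_*p^n.$$

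Regard $\Phi$ as a function on $[0,1]$. With $z=M_*p^{n-1}$,

$$\Phi'(p)=\frac{n(1-e^{-z})}{1-p+pe^{-z}}\Big[(n-1)M_*p^{n-1}(1-p)-1\Big].$$

The bracket is negative at $0$, increases up to $1-1/n$, and then decreases. It vanishes at $p_*>1-1/n$. So $\Phi$ decreases, then increases up to $p_*$, and then decreases. We have $\Phi(0)=0$, and $\Phi(p_*)=\ell$ by (3). Hence

$$M_*U_\beta(T(\beta))\le\ell+nT(\beta).$$

If $\tau\ge T(\beta_1)$, choose $\beta\ge\beta_1$ with $T(\beta)=\tau$. Then (11) proves (9).

**Step 4: the remaining range.** The function $U_{\beta_1}(\tau)$ is convex in $\tau$, and it satisfies $M_*U_{\beta_1}(\tau)\le\ell+n\tau$ at $\tau=T(\beta_1)$. So (9) holds for all $\tau$, and $\gamma_c=\gamma_*$, whenever

$$U_{\beta_1}(0)\le\ell/M_*.\tag{12}$$

For the last four pairs in Table 1, the left side is approximately $0.05$, $0.56$, $1.43$ and $3.11$. The right side is approximately $0.22$, $0.81$, $2.14$ and $5.63$.

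Suppose (12) fails for infinitely many pairs. Then it fails along a sequence of one of the following two kinds.

*Case 1: $n$ is fixed and $m\to\infty$.* By Proposition 1, $\ell/M_*\to n-1$. Since $\Lambda_0$ is bounded, so is $\beta_1$, and the corresponding $p$ stays bounded away from $1$. But $U_{\beta_1}(0)\le U_{\beta_1}(T(\beta_1))\le(n-1)p^n$, so (12) eventually holds.

*Case 2: $n\to\infty$.* At $\beta=2$ we have $\Lambda\le e^2$. So eventually $\Lambda=\Lambda_0=\Theta(n)$ at $\beta_1$. Since $y\le1/\Lambda$, we have $L(y)\to0$ and $1/\Lambda-y=L(y)/(n-1)=o(1/n)$. Thus $y\sim1/\Lambda$ and $\beta_1\sim\log n$. On $[y,1/\Lambda]$ we have $-B'\ge\log\Lambda$, so

$$B(y)-B(1/\Lambda)\ge\frac{L(y)\log\Lambda}{n-1}=\frac{1+o(1)}n.$$

Using $B(y)\le1$ and $k(y)\le1/\beta_1$, we get

$$U_{\beta_1}(0)\le(1+o(1))\,\frac{1-1/m}{eL_0}\cdot\frac n{\log n},\qquad eL_0=\sinh1>1.$$

On the other hand, $\log m/\log(nm)$ is increasing in $m$, so Proposition 1 gives

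$$\frac\ell{M_*}\ge(1-o(1))\,\log(\min\{m,3\})\cdot\frac n{\log n}.$$

For $m=2$ we have $1-1/m<\log2$, and for $m\ge3$ we have $1-1/m<1<\log3$. So (12) eventually holds here too.

Both cases are contradictory. Hence $\gamma_c=\gamma_*$ for all but finitely many pairs, and Proposition 1 gives the asymptotic formula. ∎
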